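\documentclass[twoside]{article}
\usepackage{amssymb,amsthm,amsfonts,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Square-root and cube-root laws for the optimal inspection of systems subject to shocks and progressive deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system deteriorates by wear and by shocks with a continuous L\'evy density, can be repaired at a fixed plus a smooth variable cost, and is lost when it crosses a failure threshold. Its state is revealed only by inspections, which cost $\eps$ each and are scheduled adaptively. For four classes of L\'evy deterioration, which include the compound Poisson, gamma and Wiener models, we study the loss with respect to permanent monitoring as $\eps\to0$. The loss is $O(\eps^{1/2})$ if deterioration is monotone or if a system at the threshold has no value. Otherwise it is $O(\eps^{1/3})$ for Wiener wear with shocks and $O(\eps^{1/(1+\alpha)})$ for stable-like deterioration of index $1<\alpha<2$. These orders are exact for a new system when maintenance is worthwhile and shocks of all non-fatal sizes occur. We find the leading constant and the inspection intervals that every asymptotically optimal policy must use. In the square-root cases other than the compound Poisson one, these last two results need a condition on ties, which holds for a generic benefit function.
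\end{abstract}

\section{Introduction}

Condition-based maintenance relies on knowing the condition of the system. This knowledge comes either from permanent monitoring or from inspections, which are paid for one at a time. The operator thus faces two questions: when to inspect next, and how much is lost by inspecting instead of monitoring.

Junca \cite{Junca} studies a permanently monitored system that deteriorates by compound Poisson shocks and by state dependent wear. Repairs are impulse controls, total failure is irreversible, and close to failure there may be \emph{let-it-die} states in which no repair pays. That paper ends by proposing the problem in which the system is observed only at discrete times chosen by the operator.

Inspection has a long history. For a unit that is either working or failed, the optimal checking times were characterized in \cite{BHP}, and Keller \cite{Keller} derived the approximate rule that their frequency is proportional to the square root of the hazard rate. Finite-state deterioration is treated in \cite{Luss,OKM}. For continuous states the schedule is usually obtained by numerical optimization, see \cite{Grall,FZ}. The dynamic programming equations for costly observations are studied in \cite{AF,RT}. When decision times are imposed rather than chosen, convergence of the value is proved in great generality in \cite{LR}. On a grid of step $h$ the loss is of order $h$, with a known coefficient, for a diffusion stopping problem \cite{DW} and for finite-state jump control \cite{ZO}. We know of no sharp result on the loss for a continuous-state model with shocks and adaptively chosen inspections.

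The goal of this paper is to solve the problem proposed in \cite{Junca} to first order in the inspection cost $\eps$. We do so for the four classes of L\'evy deterioration listed in Section \ref{dynamics}, with a continuous shock density $f$, a $C^1$ wear rate and a $C^2$ repair cost. Let $V$ and $V_\eps$ be the values under monitoring and under inspection, and put the failure threshold at $0$. To simplify this description, suppose that the monitored problem has a unique optimal occupation measure, and let $R^*$ be the optimally maintained process and $\tau^*$ its failure time. If deterioration is monotone, or if $V(0)=0$, then
\begin{equation}\label{intro1}
V(r)-V_\eps(r)=\E_r\int_0^{\tau^*}e^{-\delta t}\sqrt{2\eps\Lambda(R^*_t)}\,dt+o(\eps^{1/2}),
\end{equation}
where $\Lambda$ is the convolution of $f$ with the slack in the HJB equation of $V$. If the wear has a Brownian component of volatility $\sigma$ and $V(0)>0$, the square-root law fails and
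\begin{equation}\label{intro2}
V(r)-V_\eps(r)=\Big(\frac{6\eps\sigma^2V(0)^2}{\pi}\Big)^{1/3}\E_r\int_0^{\tau^*}e^{-\delta t}f(R^*_t)^{2/3}dt+o(\eps^{1/3}).
\end{equation}
Stable-like deterioration produces every exponent between $1/3$ and $1/2$. The full statement, which also covers ties, is Theorem \ref{main}. Theorem \ref{necessary} shows that any policy attaining the constant must use the inspection intervals that we find.

The cube root comes from the interaction of the two mechanisms, since compound Poisson shocks alone and Brownian wear alone both lose $o(\eps^{1/3})$. During an interval of length $h$, a shock leaves the system within $\sqrt h$ of the threshold with probability of order $h^{3/2}$. The wear may then destroy it before anyone looks, whereas a monitored system would have been repaired. When the states near the threshold are let-it-die states nothing is lost in this way, and the square root returns.

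Some ingredients have precedents. The balance between inspection cost and delay is Keller's. The computation of the delay cost from a single jump, with ties broken by a secondary optimization, appears for finite state spaces and a fixed grid in \cite{ZO}, the closest work to ours. The $\sqrt h$ effect at a discretely observed barrier is familiar from option pricing \cite{BGK}. The main difficulty here is to control the loss near the failure threshold and near the intervention set, on whose shape we assume nothing. We handle it by tracking a monitored problem with slightly higher costs.

Section \ref{dynamics} describes the dynamics and Section \ref{impulse} the two control problems. Section \ref{waiting} computes the cost of leaving the system unobserved for a short time. The main theorems are proved in Section \ref{policy} and illustrated in Section \ref{examples}. Section \ref{future} lists open questions.

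\section{System dynamics}\label{dynamics}

We normalize the failure threshold to $0$ and the maximum performance to $1$. Without maintenance the performance is
\begin{equation}\label{dyn}
X_t=x-\int_0^tc(X_s)ds-Z_t-U_t .
\end{equation}
The wear rate $c\in C^1(\mathbb R)$ is bounded with bounded derivative, and $U$ is the smallest non-decreasing process that keeps $X\le1$. The damage $Z$ is a L\'evy process without negative jumps, with Gaussian coefficient $\sigma$ and L\'evy measure $f(y)dy$, where $f$ is continuous on $(0,\infty)$. We write $\bar F(y)=\int_y^\infty f$. All shocks larger than $1$ are fatal, so we assume without loss of generality that $f$ has bounded support. The model belongs to one of four classes, each with an index $\alpha$.
\begin{itemize}
\item[(CP)] $Z$ is a compound Poisson process, $f$ is bounded and $c>0$. Here $\alpha=1$.
\item[(SU)] $Z$ is a subordinator without drift, $\int f=\infty$ and $c\ge0$. Here $\alpha=1$.
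\item[(ST)] $Z$ has mean zero, $\sigma=0$, and $f(y)\sim b\,y^{-1-\alpha}/\Gamma(-\alpha)$ as $y\to0$, with $b>0$ and $1<\alpha<2$.
\item[(W)] $Z$ has mean zero, $\sigma>0$, and $f(y)=O(y^{\xi-3})$ as $y\to0$ for some $\xi>0$, which we may take at most $3/4$. Here $\alpha=2$ and $b=\sigma^2/2$.
\end{itemize}
Class (CP) is the dynamics of \cite{Junca} with regular data, and (SU) contains the gamma and inverse Gaussian processes. Class (W) contains the sum of any of these three processes and a Brownian motion, the mean being absorbed in $c$. When $\alpha=1$ the paths are non-increasing and $U=0$. The generator of \eqref{dyn} below the level $1$ is
$$\cA\varphi(x)=\frac{\sigma^2}{2}\varphi''(x)-c(x)\varphi'(x)+\int_0^\infty\big(\varphi(x-y)-\varphi(x)+1_{\{\alpha>1\}}y\varphi'(x)\big)f(y)dy .$$

The system is \emph{working} at time $t$ on the event $A_t=\{X_s\ge0\text{ for all }s\le t\}$, with $A_\infty=\emptyset$. It fails at $\tau^0=\inf\{t:X_t<0\}$. In all four classes $\tau^0=0$ a.s. when $x=0$; for $\alpha>1$ this holds because $\limsup_{t\to0}Z_t/t=\infty$, see \cite{Bertoin}. For $x\in[0,1]$ let
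$$P_t\varphi(x)=\E_x[e^{-\delta t}\varphi(X_t);A_t],\qquad q_t(x)=1-\Pb_x(A_t),$$
where $\delta>0$ is the discount rate. Throughout, $\|\cdot\|$ is the supremum norm and $C$ denotes constants that depend only on the data of the problem. Further dependence is shown by a subscript. Since $|X_t-x|\le2\|c\|t+2\sup_{s\le t}|Z_s|$, Doob's inequality gives, for $h,d\in(0,1]$,
\begin{equation}\label{doob}
\Pb_x\Big(\sup_{t\le h}|X_t-x|\ge d\Big)\le Chd^{-2},\qquad q_h(x)\le Chx^{-2}.
\end{equation}

The index $\alpha$ measures the width of the zone from which failure within a short time is likely.

\begin{lemma}\label{fail}
For $t\le1$ we have $\int_0^1q_t(z)dz\le Ct^{1/\alpha}$. If $\alpha>1$, there is a random variable $\bar S\ge0$ with mean
$$m_\alpha=b^{1/\alpha}/\Gamma(1+1/\alpha)$$
such that, as $t\to0$, $q_t(t^{1/\alpha}z)\to\Pb(\bar S>z)$ for a.e. $z>0$ and $t^{-1/\alpha}\int_0^1q_t(z)dz\to m_\alpha$.
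\end{lemma}
\begin{proof}
Let $\bar Z_t=\sup_{s\le t}Z_s$. The process $U$ acts before failure only if $X$ visits $1$, so
$$\Pb(\bar Z_t>z+\|c\|t)\le q_t(z)\le\Pb(\bar Z_t>z-\|c\|t)+q_t(1),$$
and $q_t(1)\le Ct$. If $\alpha=1$, then $\E\bar Z_t=t\,\E Z_1$ and we are done. If $\alpha>1$, it is enough to show that $t^{-1/\alpha}\bar Z_t$ converges in law, together with its mean, to a variable of mean $m_\alpha$.

The exponent $\Psi(s)=\log\E e^{-sZ_1}$ satisfies $\Psi(s)\sim bs^\alpha$ as $s\to\infty$. Hence $(t^{-1/\alpha}Z_{ts})_{s\ge0}$ converges in law to the stable process $S$ with exponent $bs^\alpha$, and $t^{-1/\alpha}\bar Z_t$ converges in law to $\bar S=\sup_{s\le1}S_s$. Since $Z$ is centered, time reversal gives $\E\bar Z_t=\E\sup_{s\le t}(-Z_s)$, and the same holds for $S$. By Doob's inequality,
$$\Pb\Big(\sup_{s\le t}(-Z_s)>zt^{1/\alpha}\Big)\le e^{-z+t\Psi(t^{-1/\alpha})}\le Ce^{-z},$$
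so the means converge. Finally, the supremum of $-S$ up to an independent exponential time of mean $1$ is exponential with mean $b^{1/\alpha}$ \cite[Chapter VII]{Bertoin}. By scaling this mean is also $\Gamma(1+1/\alpha)\E\bar S$.
\end{proof}

The next lemma isolates the effect of one large shock. Fix a continuous non-decreasing function $\omega$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set $f_d(y)=\omega(y/d)f(y)$. Given $x\in[0,1]$ and $d\in(0,1]$, let $T$ be the exit time of $X$ from $(x-d/2,x+d/2)$. For a bounded measurable family of functions $\psi_t\ge0$ on $[0,1]$, non-decreasing in $t$, define
$$\cJ^d_h[\psi](x)=\int_0^h\E_x\Big[1_{\{t<T\}}\int_0^1f_d(X_t-z)\psi_{h-t}(z)dz\Big]dt .$$

\begin{lemma}\label{jump}
For $h\le1$ we have $\cJ^d_h[\psi]\le h\|f_d\|\int_0^1\psi_h(z)dz$ and
$$0\le\E_x[\psi_{h-T}(X_T);T\le h,A_T]-\cJ^d_h[\psi](x)\le Chd^{-2}\sup_{|z-x|\le3d}\psi_h(z).$$
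If $t^{1-p}\psi_t(z)dz$ converges weakly to a finite measure $\ell$ as $t\to0$, for some $p>1$, then for fixed $d$ and uniformly in $x$,
$$\cJ^d_h[\psi](x)=\Big(\int f_d(x-z)\ell(dz)+o(1)\Big)\frac{h^p}{p}.$$
\end{lemma}
\begin{proof}
The first bound is clear. For the second, split the expectation with the weights $\omega(Y/d)$ and $1-\omega(Y/d)$, where $Y$ is the jump of $Z$ at $T$. A shock larger than $d$ always causes the exit. If it lands in $[0,1]$, then $x>d/2$, so the system has not failed earlier. By the compensation formula the first part is therefore $\cJ^d_h[\psi](x)$. In the second part $|X_T-x|\le3d$, and we use \eqref{doob}. The last claim follows from the uniform continuity of $f_d$ and from \eqref{doob}.
\end{proof}

\section{Impulse control and inspection}\label{impulse}

A working system yields a benefit at rate $G(x)$, where $G$ is continuous on $[0,1]$. A repair from $x$ to $y\in(x,1]$ costs $K(x,y)=H(y)-H(x)+k$, where $k>0$ and $H\in C^2[0,1]$ is non-decreasing. We set $K(x,x)=0$.

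\subsection{Permanent monitoring}

A \emph{maintenance policy} $\nu$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity, and of levels to which the system is raised at these times if it is working. The controlled process $R^\nu$ follows \eqref{dyn} between repairs and fails at the time $\tau^\nu$ when it first goes below $0$. As in \cite{Junca}, a system exactly at the threshold has not failed yet, and we allow it to be repaired. For the initial level $r$, the discounted occupation measure $\mu^\nu$, the profit and the value function are given by
$$\int\varphi\,d\mu^\nu=\E_r\int_0^{\tau^\nu}e^{-\delta t}\varphi(R^\nu_t)dt,\qquad J(r,\nu)=\int G\,d\mu^\nu-\E_r\sum_ie^{-\delta\tau_i}K_i,$$
and $V(r)=\sup_\nu J(r,\nu)$. The sum runs over the repairs performed and $K_i$ are their costs. Since $K_i\ge k$,
\begin{equation}\label{number}
\E_r\sum_ie^{-\delta\tau_i}\le\big(\|G\|/\delta-J(r,\nu)\big)/k .
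\end{equation}
The value of never repairing is $V^0=\int_0^\infty P_tG\,dt$. We say that maintenance is \emph{worthwhile} if $V\not\equiv V^0$.

We shall also use the value function $v$ of the problem with another continuous benefit $g$ and another fixed cost $k'>0$. For it we write
$$\cM v(x)=\max_{x\le y\le1}\{v(y)-H(y)\}+H(x)-k',\qquad u=v-\cM v,\qquad I_v=\{u=0\},$$
and we call the smallest maximizer the \emph{target} of $x$. Let $\tau_v$ be the first time at which $X$ is working and in $I_v$, and let $I=I_V$. Value functions are extended by $0$ to negative levels. The following dynamic programming facts are proved in Appendix \ref{app}.

\begin{lemma}\label{dp}
The function $v$ is continuous on $[0,1]$, $u\ge0$ and $v(0)=(\cM v(0))^+$. For every stopping time $\tau$,
\begin{equation}\label{dpp}
v(x)\ge\E_x\Big[\int_0^{\tau\wedge\tau^0}e^{-\delta t}g(X_t)dt+e^{-\delta\tau}v(X_\tau)1_{A_\tau}\Big],
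\end{equation}
with equality if $\tau\le\tau_v$. It is optimal to repair to the target at each entrance to $I_v$. Moreover $\|v-V\|\to0$ as $(g,k')\to(G,k)$.
\end{lemma}

To allow for several optimal policies, let $\cO(r)$ be the set of weak limits of $\mu^{\nu_n}$ along sequences with $J(r,\nu_n)\to V(r)$. We call its elements \emph{optimal occupation measures}. This set is compact. It contains the measure $\mu^*$ of the policy in Lemma \ref{dp}, for which $\mu^*(I)=0$.

\begin{remark}\label{generic}
As a function of $G\in C[0,1]$, $V(r)$ is convex and continuous, and every element of $\cO(r)$ is a subgradient. By Mazur's theorem \cite{Phelps}, a continuous convex function on a separable Banach space has a unique subgradient on a dense $G_\delta$ set. Hence, for each $r$, we have $\cO(r)=\{\mu^*\}$ for a dense $G_\delta$ set of benefit functions.
\end{remark}

\subsection{Costly inspection}

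\begin{definition}
An \emph{inspection policy} consists of times $0=t_0<t_1<\cdots$ tending to infinity, possibly infinite from some index on, and of repairs at these times. If the system is working at $t_i$, its level $x_i$ is read. The operator then chooses a new level $y_i\in[x_i,1]$ and an interval $h_i=t_{i+1}-t_i\in(0,\infty]$, both as measurable functions of $x_0,\dots,x_i$.
\end{definition}

An inspection policy is in particular a maintenance policy. Let $L_i=e^{-\delta t_i}$ if the system is working at $t_i$, and $L_i=0$ otherwise. The initial level $x_0=r$ is known and every later reading costs $\eps$, so we define
$$J_\eps(r,\nu)=J(r,\nu)-\eps\,\E_r\sum_{i\ge1}L_i,\qquad V_\eps(r)=\sup_\nu J_\eps(r,\nu),$$
the supremum being over inspection policies. If failure had to be discovered by one more inspection, $V_\eps$ would change by at most $\eps$, which does not affect our results.

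We only need policies with $\E_r\sum L_i<\infty$. For a bounded Borel function $w$, the Markov property gives $\E_r[L_{i+1}w(x_{i+1})]=\E_r[L_iP_{h_i}w(y_i)]$. Summing over $i$,
\begin{align}\label{telescope}
w(r)-J_\eps(r,\nu)+\eps={}&\E_r\sum_{i\ge0}L_i\big\{w(x_i)-w(y_i)+K(x_i,y_i)\big\}\\\nonumber
&+\E_r\sum_{i\ge0}L_i\Big\{\eps+w-\int_0^{h_i}P_tG\,dt-P_{h_i}w\Big\}(y_i).
\end{align}
In the same way,
\begin{equation}\label{sums}
\E_r\sum_{i\ge0}L_i\big(1-P_{h_i}1(y_i)\big)=1,\qquad\E_r\sum_{i\ge0}L_i\int_0^{h_i}P_t\varphi(y_i)dt=\int\varphi\,d\mu^\nu .
\end{equation}

\section{The cost of waiting}\label{waiting}

In this section $v$ is the value function of a \emph{nearby problem}, which means that $g\le G$, $k'\ge k$ and $\|g-G\|+k'-k$ is small enough. The choice $v=V$ is allowed. Constants are uniform over nearby problems. Limits and the symbol $o(1)$ refer to $h\to0$ and $(g,k')\to(G,k)$ jointly, and are uniform in $x$.

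Lemma \ref{dp} has three consequences that we use repeatedly. First, if $V(0)=0$ then $v(0)=0$, while if $V(0)>0$ then $v(0)\ge V(0)/2$ and $0\in I_v$. Second, $I_v$ is eventually contained in any neighborhood of $I$. Third, $v-H$ increases by $k'$ between a point $x\in I_v$ and its target, so the target exceeds $x+\rho_0$ for a constant $\rho_0>0$.

The cost of leaving the system alone for a time $h$ is
$$D_h=v-\int_0^hP_tg\,dt-P_hv\ \ge0 .$$
It satisfies $D_{s+t}=D_s+P_sD_t$, so it is non-decreasing in $h$. Applying \eqref{dpp} at $\tau\wedge h$ and using the strong Markov property, we get
\begin{equation}\label{markov}
D_h(x)\ge\E_x[e^{-\delta\tau}D_{h-\tau}(X_\tau);\tau\le h,A_\tau],\quad\text{with equality if }\tau\le\tau_v .
\end{equation}

The policies that we construct will repair when the reading satisfies $u\le\kappa$, for a small tolerance $\kappa\in(0,1]$. They will be compared with a problem whose fixed cost exceeds $k$ by more than $\kappa$, so each repair earns a rebate. The cost of waiting net of this rebate is
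$$\Delta_h=D_h+P_h(u\wedge\kappa)-\kappa\ \le D_h .$$
The next lemma shows that the rebate absorbs any short delay, unless the system fails during it.

\begin{lemma}\label{key}
For $h\le1$ and $x\in[0,1]$,
\begin{align}
D_h(x)&\le Ch+v(0)q_h(x),\label{key1}\\
\Delta_h(x)&\le\E_x\big[Ch+v(0)q_{h-\tau_v}(X_{\tau_v})-\kappa;\ \tau_v\le h\big].\label{key2}
\end{align}
There is a constant $C_0$ such that, if $x\ge4d$ and $C_0h\le\kappa d^2$, then
\begin{equation}\label{key3}
\Delta_h(x)\le v(0)\cJ^d_h[q](x)+Ch^2d^{-4}\le C\|f_d\|h^{1+1/\alpha}+Ch^2d^{-4}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $x\in I_v$. For $0\le z\le x+\rho_0$ the target of $x$ is available from $z$, so $\cM v(z)\ge v(x)+H(z)-H(x)$. Hence, for a large constant $C$, the function
$$\varphi(z)=v(x)+H'(x)(z-x)-C(z-x)^2$$
satisfies $\varphi\le\cM v$ on $[0,1]$ and $\varphi'(1)\le0$. It increases on $(-\infty,x]$, so $\varphi\le v(0)$ on $(-\infty,0]$. In It\^o's formula the term $-\varphi'(1)dU$ is non-negative, and we obtain $\E_x\varphi(X_{h\wedge\tau^0})\ge v(x)-Ch$. Therefore $P_h\cM v(x)\ge v(x)-Ch-v(0)q_h(x)$, which gives
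\begin{equation}\label{onI}
D_h(x)+P_hu(x)\le Ch+v(0)q_h(x),\qquad x\in I_v .
\end{equation}
For general $x$, \eqref{key1} follows from \eqref{onI} and \eqref{markov} at $\tau_v$. So does \eqref{key2}, once we add the bound
$$P_h(u\wedge\kappa)(x)\le\kappa\,\Pb_x(\tau_v>h)+\E_x[P_{h-\tau_v}u(X_{\tau_v});\tau_v\le h].$$

Now let $x\ge4d$ and $C_0h\le\kappa d^2$ with $C_0$ large. By \eqref{doob} the integrand in \eqref{key2} is non-positive if $X_{\tau_v}\ge d$. If $X_{\tau_v}<d$, it is at most $v(0)q_{h-\tau_v}(X_{\tau_v})$, and the exit time $T$ of Lemma \ref{jump} satisfies $T\le\tau_v$. Thus
$$\Delta_h(x)\le v(0)\Pb_x(T\le h,A_T,A_h^c)=v(0)\E_x[q_{h-T}(X_T);T\le h,A_T].$$
Lemma \ref{jump}, \eqref{doob} and Lemma \ref{fail} give \eqref{key3}.
\end{proof}

We also need to know that a system close to the threshold is repaired when it is worth saving. For $0<s<2$ let $B_s(z)=(z^+)^s$. For $z,y>0$ we have
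$$|B_s(z-y)-B_s(z)+yB_s'(z)|\le C_sz^{s-2}(y^2\wedge zy),$$
so in class (W),
\begin{equation}\label{power}
\cA B_s(z)=z^{s-2}\Big(\frac{\sigma^2}{2}s(s-1)+O(z^\xi)\Big),\qquad0<z\le1 .
\end{equation}
When we apply Dynkin's formula to these functions, we stop at the first passage below $1/n$ and let $n\to\infty$.

\begin{lemma}\label{bottom}
Suppose $V(0)>0$. In classes (SU) and (ST) there is a constant $\rho_1>0$ with $[0,\rho_1]\subset I_v$. In classes (CP) and (W) we have $u(x)\le Cx$.
\end{lemma}
\begin{proof}
Since $0\in I_v$, we have $\cM v=v(0)+H-H(0)$ on $[0,\rho_0]$. Let $\rho\le\rho_0$ and $0<x\le\rho/2$, and let $\tau$ be the first exit time from $(0,\rho)\setminus I_v$. Equality holds in \eqref{dpp} for this $\tau$.

Consider (SU) and (ST). Extend $v(0)+H-H(0)$ to a function with bounded $C^2$ norm that is at least $V(0)/4$ on $(-\infty,0)$, and subtract its Dynkin formula from \eqref{dpp}. With $\bar\tau=\E_x\int_0^\tau e^{-\delta t}dt$ we get
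$$u(x)\le C\bar\tau-\tfrac14V(0)\E_x[e^{-\delta\tau};X_\tau<0]+u(\rho)\E_x[e^{-\delta\tau};X_\tau=\rho].$$
Every shock larger than $\rho$ is fatal, so the first expectation is at least $\bar F(\rho)\bar\tau$. In class (SU) the second expectation is zero, and $\bar F(\rho)\to\infty$ as $\rho\to0$. In class (ST), apply Dynkin's formula to $\varphi(\cdot/\rho)$, where $\varphi\ge0$ is smooth, vanishes on $(-\infty,1/2]$ and has $\varphi(1)=1$. This bounds the second expectation by $C\rho^{-\alpha}\bar\tau$. On the other hand $\bar F(\rho)\ge\rho^{-\alpha}/C$ for small $\rho$, and $u(\rho)$ is as small as we wish if $\rho$ is small and $v$ is close to $V$. In both classes a small $\rho$ gives $u(x)\le0$, and we take $\rho_1=\rho/2$.

For the other two classes let $B=B_1/\min_{[0,1]}c$ in (CP) and $B=B_1-B_{1+\xi/2}$ in (W). For a small fixed $\rho$ we have $\cA B\le-1$ and $z/C\le B(z)\le Cz$ on $(0,\rho]$; in (W) this follows from \eqref{power}. Thus $\E_x[\tau+B(X_\tau)]\le Cx$. If $z\in I_v$, then $v(0)\ge\cM v(0)\ge v(z)-H(z)+H(0)$. It follows that $v(X_\tau)\le v(0)+CB(X_\tau)$ in all cases, and \eqref{dpp} gives $v(x)\le v(0)+Cx$. Hence $u(x)\le Cx$ on $[0,\rho/2]$, and then on $[0,1]$ because $u$ is bounded.
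\end{proof}

We can now expand $D_h$. Define the \emph{effective index} $\beta$ and the exponent $p$ by
$$\beta=\begin{cases}\alpha&\text{if }V(0)>0,\\1&\text{if }V(0)=0,\end{cases}\qquad p=1+\frac1\beta .$$

\begin{proposition}\label{slack}
The measures $h^{-1/\beta}D_h(z)dz$ converge weakly on $[0,1]$ to a finite measure $\ell$ carried by $I$, which is determined as follows.
\begin{enumerate}
\item[(i)] If $\beta>1$, then $\ell$ is the mass $m_\alpha V(0)$ at the point $0$. It is also the limit of $h^{-1/\beta}v(0)q_h(z)dz$.
\item[(ii)] If $\beta=1$, then $\ell$ is the distribution $\delta V-\cA V-G$ on $(0,1)$, plus the mass $c(0)V(0)$ at $0$. For $\alpha=1$ this means
\begin{equation}\label{explicit}
\ell([0,x])=c(x)V(x)+\int_0^x\Big[\big(\delta-c'(z)+\bar F(x-z)\big)V(z)-G(z)\Big]dz .
\end{equation}
\end{enumerate}
Let $\Lambda_d(x)=\int f_d(x-z)\ell(dz)$. For fixed $d$ and all $x\in[0,1]$,
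\begin{equation}\label{expand}
D_h(x)\ge\big(\Lambda_d(x)+o(1)\big)h^p/p .
\end{equation}
If $\beta=1$ and $\dist(x,I)\ge5d$, then \eqref{expand} is an equality.
\end{proposition}
\begin{proof}
Let $\beta>1$. By \eqref{doob} and uniform continuity, $D_h(z)=V(z)q_h(z)+o(1)$. By Lemma \ref{fail}, the mass that either measure in (i) gives to $[0,Nh^{1/\alpha}]$ tends to $V(0)\E[\bar S\wedge N]$ for each $N$. By \eqref{key1} and the same lemma, both total masses are at most $V(0)\E\bar S+o(1)$. Letting $N\to\infty$ proves (i).

Let $\beta=1$. By \eqref{key1} and Lemma \ref{fail}, $\int_0^1D_h\le Ch$. If $\dist(z,I_v)\ge d$, then $v(0)=0$ or $z\ge d$, so $D_h(z)\le C_dh$. If $\dist(x,I_v)\ge4d$, then $T\le\tau_v$, and \eqref{markov} and Lemma \ref{jump} give
\begin{equation}\label{boot}
D_h(x)\le\cJ^d_h[D](x)+C_dh\sup_{|z-x|\le3d}D_h(z)\le C_dh^2 .
\end{equation}
This bound, with $d/4$ in place of $d$, applies to the supremum in \eqref{boot}. Hence
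\begin{equation}\label{boot2}
D_h(x)\le\cJ^d_h[D](x)+C_dh^3\qquad\text{if }\dist(x,I_v)\ge4d .
\end{equation}
By \eqref{boot}, every limit point of $h^{-1}D_h(z)dz$ is carried by $I$, which does not contain $1$.

To identify the limit points, let $\tilde P_t$ be the semigroup of \eqref{dyn} without reflection, killing or discount, and set $v=v(1)$ above $1$. By time reversal, the inverse of the flow $x\mapsto X_t$ has the law of the flow of $d\hat X=c(\hat X)dt+dZ$, whose derivative is $\exp\int_0^tc'(\hat X_s)ds$. Changing variables and applying It\^o's formula to $\hat X$, we get for $\varphi\in C_c^\infty(\mathbb R)$
$$\frac1h\int\varphi\,(\tilde P_hv-v)dz=\frac1h\int_0^h\!\!\int(\cA^*\varphi)\,\tilde P_tv\,dz\,dt\longrightarrow\int V\cA^*\varphi\,dz,$$
where $\cA^*$ is the formal adjoint of $\cA$.

If $\alpha=1$, the paths are monotone, so $e^{-\delta h}\tilde P_hv$ equals $P_hv$ on $[0,1]$ and vanishes on $(-\infty,0)$. Every limit point is then the distribution $\delta V-\cA V-G1_{[0,1]}$ on $(-\infty,1)$. Since $-\cA V=(cV)'-c'V+(\bar F*V)'$, this is \eqref{explicit}.

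If $\alpha>1$, then $v(0)=0$, so $v$ is continuous on $\mathbb R$. The two processes agree until they leave $(0,1)$, which from a compact subset of $(0,1)$ happens before $h$ with probability $O(h)$. Conditionally on such an exit, the two expected terminal values differ by $o(1)$. Thus $P_hv-e^{-\delta h}\tilde P_hv=o(h)$ on compact subsets, and every limit point equals $\delta V-\cA V-G$ on $(0,1)$. It has no atoms because $D_h\le Ch$. This proves (ii).

Finally, \eqref{expand} follows from \eqref{markov} at $T$ and Lemma \ref{jump}, whose proof is uniform over nearby problems. The case of equality follows from \eqref{boot2}.
\end{proof}

\begin{lemma}\label{nonzero}
If maintenance is worthwhile, then $\ell\ne0$.
\end{lemma}
\begin{proof}
Let $V(0)>0$. Then $\ell$ has an atom at $0$, except possibly in class (SU). There \eqref{explicit} gives $\ell([0,x])\ge x(V(0)\bar F(x)/2-C)>0$ for small $x$.

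Suppose now that $V(0)=0$ and $\ell=0$. The function $w=V-V^0\ge0$ is continuous and vanishes at $0$. The identification of $\ell$ above applies also to $V^0$, for which $D_h=0$, so $\delta w=\cA w$ as distributions on $(0,1)$. If $w_n$ are mollifications of $w$, then $\delta w_n-\cA w_n\to0$ locally uniformly on $(0,1)$. Indeed, only the term $cw'$ does not commute with convolution, and the commutator has a kernel with integral zero, bounded $L^1$ norm and shrinking support. By Dynkin's formula, $w(x)=\E_x[e^{-\delta T}w(X_T)]$ for $x\in(0,1)$ and the exit time $T>0$ from a small neighborhood of $x$. By Lemma \ref{dp} this also holds at $x=1\notin I$. So $w$ has no positive maximum, and $V\equiv V^0$.
\end{proof}

\section{Optimal inspection policies}\label{policy}

As $d\downarrow0$, the continuous functions $\Lambda_d$ increase to
$$\Lambda(x)=\int_{[0,x)}f(x-z)\ell(dz)\in[0,\infty].$$
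In particular $\Lambda(x)=m_\alpha V(0)f(x)$ for $x>0$ when $\beta>1$. Proposition \ref{slack} suggests that an interval of length $h$ started at $x$ costs $\eps+\Lambda(x)h^p/p$. To minimize this cost per unit of time, put
$$\theta=\eps^{1/(1+\beta)},\qquad a(\lambda)=\big((1+\beta)\lambda^\beta\big)^{1/(1+\beta)},\qquad h_\eps(\lambda)=\Big(\frac{(1+\beta)\eps}{\lambda}\Big)^{\beta/(1+\beta)} .$$
For $\lambda>0$ and $h=s\,h_\eps(\lambda)$, the inequality between weighted means gives
\begin{equation}\label{amgm}
\eps+\frac{\lambda h^p}{p}=\theta h\,a(\lambda)\,\frac{s^{-1}+\beta s^{1/\beta}}{1+\beta}\ \ge\ \theta h\,a(\lambda),
\end{equation}
with equality only for $s=1$. The candidate for the leading constant is therefore
$$\Phi(r)=\min_{\mu\in\cO(r)}\int a(\Lambda)\,d\mu .$$
The minimum is attained because $\Lambda$ is lower semi-continuous.

\subsection{A bound for all policies}

\begin{proposition}\label{lower}
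For every $r\in[0,1]$, $\liminf_{\eps\to0}(V(r)-V_\eps(r))/\theta\ge\Phi(r)$.
\end{proposition}
\begin{proof}
Take $v=V$, fix $d,\eta>0$, and let $\tilde\Lambda=(\Lambda_d-\eta)^+$ and $\tilde a=a(\tilde\Lambda)$. The function $\tilde a$ is continuous and $1-P_h1\ge1-e^{-\delta h}$. By \eqref{expand} and \eqref{doob} there is $h_0\in(0,1]$ such that, for $h\le h_0$,
$$D_h\ge\tilde\Lambda h^p/p\qquad\text{and}\qquad\int_0^hP_t\tilde a\,dt\le h\tilde a+\eta(1-P_h1).$$
Let $Q_h=\int_0^hP_t\tilde a\,dt-2\eta(1-P_h1)$. By \eqref{amgm},
$$\eps+D_h\ge\theta h\tilde a\ge\theta Q_h+\theta\eta(1-P_h1),\qquad h\le h_0 .$$
For small $\eps$ the last term exceeds $\eps$ when $h\in[h_0/2,h_0]$, so $D_h\ge\theta Q_h$ for these $h$. Like $D$, the family $Q$ satisfies $Q_{s+t}=Q_s+P_sQ_t$, so the inequality extends to all $h\ge h_0/2$. Therefore
\begin{equation}\label{allh}
\eps+D_h\ge\theta Q_h\qquad\text{for all }h\in(0,\infty].
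\end{equation}
Now use \eqref{telescope} with $w=V$. Its first sum is non-negative because $V\ge\cM V$. By \eqref{allh} and \eqref{sums}, every inspection policy satisfies
\begin{equation}\label{lowerfin}
V(r)-J_\eps(r,\nu)\ge\theta\Big(\int\tilde a\,d\mu^\nu-2\eta\Big)-\eps .
\end{equation}
Consider a sequence $\eps\to0$ and policies $\nu_\eps$ for which $(V(r)-J_\eps(r,\nu_\eps))/\theta$ has a finite limit. Then $J(r,\nu_\eps)\to V(r)$, so along a subsequence $\mu^{\nu_\eps}$ converges to some $\mu\in\cO(r)$. By \eqref{lowerfin} the limit is at least $\int\tilde a\,d\mu-2\eta$. Let $\eta\downarrow0$ and $d\downarrow0$ and use monotone convergence.
\end{proof}

\subsection{Construction of policies}

Fix $\eta\in(0,1)$ and a continuous function $\phi\ge0$ on $[0,1]$. For each $\eps$ consider the nearby problem with
\begin{equation}\label{nearby}
\kappa=\eta\theta,\qquad g=G-\theta(\phi+\eta),\qquad k'=k+2\kappa .
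\end{equation}
In this problem the operator pays a rent for the monitoring and a surcharge on every repair. Given a function $h(\cdot)$, the \emph{tracking policy} acts as follows. If $u(x_i)\le\kappa$, it repairs to the target of $x_i$, and otherwise it sets $y_i=x_i$. It then waits for the time $h(y_i)$. Since $u=k'$ at every target, we always have $u(y_i)>\kappa$.

\begin{lemma}\label{track}
Suppose that for all small $\eps$ there are Borel functions $\chi:[0,1]\to[0,\kappa]$ and $h:\{u>\kappa\}\to(0,\infty)$ such that $\inf h>0$, $\sup h\to0$ as $\eps\to0$, and
\begin{equation}\label{step}
\eps+\Delta_h(x)\le\theta h\phi(x)+\chi(x)-P_h\chi(x)\qquad\text{when }u(x)>\kappa,\ h=h(x).
\end{equation}
Then for every $\mu\in\cO(r)$,
$$\limsup_{\eps\to0}\frac{V(r)-V_\eps(r)}{\theta}\le\int\phi\,d\mu+C\eta .$$
\end{lemma}
\begin{proof}
We apply \eqref{telescope} to the tracking policy, with $w=v-u\wedge\kappa-\chi$. If $u(x)\le\kappa$ and $y$ is the target of $x$, then
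$$w(x)\le\cM v(x)=v(y)-K(x,y)-2\kappa\le w(y)-K(x,y).$$
So the first sum in \eqref{telescope} is non-positive.

For small $\eps$ and $t\le h$, uniform continuity and \eqref{doob} give $P_t(\phi+\eta)\ge\phi-\|\phi+\eta\|(1-P_h1)$. Since $h\|\phi+\eta\|\le\eta$ for small $\eps$,
$$\theta h\phi\le\theta\int_0^hP_t(\phi+\eta)dt+\kappa(1-P_h1).$$
At a point where $u>\kappa$, this inequality and \eqref{step} yield
\begin{align*}
\eps+w-\int_0^hP_tG\,dt-P_hw&=\eps+\Delta_h-\theta\int_0^hP_t(\phi+\eta)dt-\chi+P_h\chi\\
&\le\kappa(1-P_h1).
\end{align*}
By \eqref{sums} the second sum in \eqref{telescope} is at most $\kappa$. Hence $V_\eps(r)\ge w(r)-\kappa\ge v(r)-3\kappa$.

Finally, evaluate in the nearby problem a sequence of policies that defines $\mu$. By \eqref{number} we get $v(r)\ge V(r)-\theta\int(\phi+\eta)d\mu-C\kappa$, and $\mu$ has mass at most $1/\delta$.
\end{proof}

We now prove the main result.

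\begin{theorem}\label{main}
Let the model belong to one of the four classes of Section \ref{dynamics}, with $G$, $H$ and $k$ as in Section \ref{impulse}. For every $r\in[0,1]$,
$$\Phi(r)\le\liminf_{\eps\to0}\frac{V(r)-V_\eps(r)}{\eps^{1/(1+\beta)}}\le\limsup_{\eps\to0}\frac{V(r)-V_\eps(r)}{\eps^{1/(1+\beta)}}<\infty .$$
The limit exists and equals $\Phi(r)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta>1$;
\item[(b)] the model is in class (CP);
\item[(c)] the minimum in $\Phi(r)$ is attained at a measure with $\mu(I)=0$, as happens when $\cO(r)=\{\mu^*\}$.
\end{enumerate}
If maintenance is worthwhile and $f>0$ on $(0,1]$, then $\Phi(r)>0$ for all $r>\max I$, and in particular for $r=1$.
\end{theorem}

\begin{proof}
The first inequality is Proposition \ref{lower}. For the upper bounds we verify \eqref{step} for all small $\eps$. We shall use that $a(\lambda+\eta)\le a(\lambda)+a(\eta)$.

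\emph{Step 1: $\beta>1$, away from the threshold.} Let $\rho\in(0,1/2)$, to be chosen in Step 2. Take a continuous $\phi$ with $0\le\phi\le a(\Lambda+\eta)$, with equality on $[\rho,1]$. For $x\ge\rho$ let $h=h_\eps(\Lambda(x)+\eta)$. Since $\beta>1$, we have $h/\kappa\to0$, so \eqref{key3} applies with $d=\rho/4$. By Lemma \ref{jump}, Proposition \ref{slack}(i) and $p<2$,
$$\Delta_h(x)\le(\Lambda_d(x)+o(1))h^p/p\le(\Lambda(x)+\eta)h^p/p .$$
By \eqref{amgm}, $\eps+\Delta_h(x)\le\theta h\phi(x)$. So \eqref{step} holds for $x\ge\rho$, provided that $\chi\ge P_h\chi$.

\emph{Step 2: $\beta>1$, near the threshold.} In class (ST) take $\rho\le\rho_1$ and $\chi=0$. By Lemma \ref{bottom} no point $x<\rho$ has $u(x)>\kappa$, so there is nothing to check.

In class (W) we have $\eps=\theta^3$, and Lemma \ref{bottom} shows that $u(x)>\kappa$ implies $x\ge\eta\theta/C$. Put $\gamma=2-2\xi/3\in[3/2,2)$, so that $f(y)\le Cy^{-3\gamma/2}$. For $\eta\theta/C\le x<\rho$ choose
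$$h=\theta^2x^\gamma,\qquad d=x/4 .$$
Then $h/(\kappa d^2)\le C_\eta\theta^{\gamma-1}\to0$, and \eqref{key3} gives
$$\eps+\Delta_h(x)\le\eps+Cx^{-3\gamma/2}h^{3/2}+Ch^2x^{-4}\le C\theta^3+C\theta^4x^{-1}\le C_\eta\eps,$$
where $C_\eta$ does not depend on $\rho$. With this constant define
$$\phi_0(z)=z^{-\gamma}1_{(0,2\rho]}(z),\qquad\chi=8C_\eta\theta\int_0^\infty P_t\phi_0\,dt .$$
To bound $\chi$, let $s=1-\gamma/2$. By \eqref{power}, $\cA B_s(z)\le C-z^{s-2}/C$ on $(0,1]$, and the reflection only decreases $B_s(X)$. Dynkin's formula then gives $\E_x\int_0^{\tau^0}e^{-\delta t}X_t^{s-2}dt\le C$ for all $x$. Since $\phi_0(z)\le(2\rho)^sz^{s-2}$, we get $\|\chi\|\le CC_\eta\theta\rho^s$. We fix $\rho$ so small that this is at most $\kappa$.

Now $\chi-P_h\chi=8C_\eta\theta\int_0^hP_t\phi_0\,dt$ is non-negative everywhere. For the points $x<\rho$ under consideration, $h/x^2\to0$ uniformly. By \eqref{doob} the process stays in $(0,2x)$ up to time $h$ with probability tending to $1$, so $P_t\phi_0(x)\ge x^{-\gamma}/8$ for $t\le h$. Hence
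$$\chi(x)-P_h\chi(x)\ge C_\eta\theta hx^{-\gamma}=C_\eta\eps,$$
and \eqref{step} holds. In both classes Lemma \ref{track} bounds the upper limit by $\Phi(r)+a(\eta)/\delta+C\eta$, and $\eta\to0$ proves (a). The upper limit is finite because $\phi$ is bounded.

\emph{Step 3: $\beta=1$, frequent inspections.} From now on $\eps=\theta^2$ and $\chi=0$. We claim that for a large constant $C_1$,
\begin{equation}\label{fast}
\Delta_h(x)\le C_1h^2\qquad\text{if }u(x)>\kappa\text{ and }h=\kappa/C_1 .
\end{equation}
If $V(0)=0$, then $\Delta_h\le0$ by \eqref{key2}. If $V(0)>0$, the class is (SU) or (CP). In (SU), Lemma \ref{bottom} gives $x>\rho_1$, and we use \eqref{key3} with $d=\rho_1/4$. In (CP), the same lemma gives $x>2\|c\|h$ when $C_1$ is large. From a level $z\ge\|c\|h$, failure by time $h$ requires a shock, so $q_h(z)\le Ch$. The integrand in \eqref{key2} is therefore non-positive unless $X_{\tau_v}<\|c\|h$. That event requires a shock that lands in $[0,2\|c\|h]$ by time $h$, which has probability at most $2\|c\|\|f\|h^2$. This proves \eqref{fast}.

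Put $N_\eta=C_1/\eta+\eta$. By \eqref{fast}, the choice $h=\kappa/C_1$ satisfies \eqref{step} at every point where $\phi\ge N_\eta$. Taking $\phi\equiv N_\eta$ in Lemma \ref{track} shows that the upper limit is finite.

\emph{Step 4: $\beta=1$, case (c).} Fix $d>0$ and let
$$\phi=a(\Lambda_d+\eta)+N_\eta\omega_d,$$
where $\omega_d:[0,1]\to[0,1]$ is continuous, equals $1$ where $\dist(\cdot,I)\le5d$ and vanishes where $\dist(\cdot,I)\ge6d$. Where $\dist(x,I)\le5d$ we use Step 3. Elsewhere let $h=h_\eps(\Lambda_d(x)+\eta)$. By the equality in \eqref{expand},
\begin{equation}\label{good}
\Delta_h(x)\le D_h(x)\le(\Lambda_d(x)+\eta)h^2/2,
\end{equation}
and \eqref{step} follows from \eqref{amgm}. If $\mu(I)=0$, then $\int\omega_d\,d\mu\to0$ as $d\to0$ because $I$ is closed. Applying Lemma \ref{track} and letting first $d\to0$ and then $\eta\to0$ proves (c).

\emph{Step 5: class (CP).} Here the operator can predict when the wear alone will reach $I_v$. Take $\phi$ as in Step 4, but with the set $\{0\}$ in place of $I$ in the definition of $\omega_d$. For $x\le5d$ we use Step 3. For $x>5d$ let $x(t)$ be the path without shocks started at $x$, let $t_v\le\infty$ be the time at which it reaches $I_v$, and put
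$$h=\min\{h_\eps(\Lambda_d(x)+\eta),\,t_v\}.$$
For small $\eps$ the path stays above $4d$ until $h$. The minimum of $h$ and the first shock time does not exceed $\tau_v$, so \eqref{markov} gives
$$D_h(x)\le\int_0^h\int_0^{x(t)}f(x(t)-z)D_{h-t}(z)\,dz\,dt .$$
Write $f=f_d+(f-f_d)$. By Proposition \ref{slack}, the first part contributes $(\Lambda_d(x)+o(1))h^2/2$. The second part involves only $z\in[x(t)-2d,x(t)]$. For these $z$ we have $z\ge\|c\|h$, so $D_h(z)\le Ch$ by \eqref{key1}, and the contribution is at most $Cdh^2$. Thus \eqref{good} holds when $d$ is small compared with $\eta$.

If $h<t_v$, then \eqref{step} follows from \eqref{amgm}. If $h=t_v$, then $u(X_h)=0$ unless a shock occurs, so
$$\eps+\Delta_h(x)\le2\eps+C\kappa h-\kappa\le0$$
for small $\eps$, and \eqref{step} holds again. Between two repairs the system spends at most $6d/\min_{[0,1]}c$ units of time in $[0,6d]$. By \eqref{number}, $\int\omega_d\,d\mu\le Cd$ for every $\mu\in\cO(r)$. Letting $d\to0$ and then $\eta\to0$ proves (b).

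\emph{Step 6: positivity.} By Lemma \ref{nonzero}, $\ell\ne0$. Since $\ell$ is carried by $I$ and $f>0$ on $(0,1]$, we have $\Lambda>0$ on $(\max I,1]$. Take $\max I<r'<r$. Repairs only raise the path, so every policy spends at least as much discounted time in $[r',1]$ as the unmaintained system. As this set is closed, $\mu([r',1])>0$ for all $\mu\in\cO(r)$, and $\Phi(r)>0$.
\end{proof}

Formulas \eqref{intro1} and \eqref{intro2} are the cases $\beta=1$ and $\beta=2$ of the theorem, since $m_2=\sigma\sqrt{2/\pi}$. We show next that the interval $h_\eps(\Lambda(x))$ is also necessary: the discounted time spent under other intervals must vanish.

\begin{theorem}\label{necessary}
In the setting of Theorem \ref{main}, let $\nu_\eps$ be inspection policies with $V(r)-J_\eps(r,\nu_\eps)\le(\Phi(r)+o(1))\theta$. In cases (a)--(c) such policies exist, and they are exactly those within $o(\theta)$ of $V_\eps(r)$. Let $E\subset(0,1]$ be a compact set on which $\Lambda$ is finite, positive and continuous. Then for every $\zeta>0$,
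$$\Sigma_\eps:=\E_r\sum_{i\ge0}L_i\,(h_i\wedge1)\,1\Big\{y_i\in E,\ \Big|\frac{h_i}{h_\eps(\Lambda(y_i))}-1\Big|\ge\zeta\Big\}\longrightarrow0 .$$
\end{theorem}
\begin{proof}
We return to the proof of Proposition \ref{lower}. By Dini's theorem $\tilde\Lambda\to\Lambda$ uniformly on $E$ as $d,\eta\to0$. Let $x\in E$ and $|h/h_\eps(\Lambda(x))-1|\ge\zeta$. For small $d$ and $\eta$, the ratio $s=h/h_\eps(\tilde\Lambda(x))$ satisfies $|s-1|\ge\zeta/2$. If $h\le h_0$, then \eqref{amgm} improves \eqref{allh} to
$$\eps+D_h(x)\ge\theta Q_h(x)+\gamma_0\theta(h\wedge1),$$
where $\gamma_0>0$ depends on $E$ and $\zeta$ but not on $d$ or $\eta$. If $h>h_0$, the same inequality holds for small $\eps$, because its right side is $O(\theta)$ while $D_h(x)\ge h_0^p\min_E\tilde\Lambda/p>0$. We may therefore add $\gamma_0\theta\Sigma_\eps$ to the right side of \eqref{lowerfin}. Passing to the limit as before, along a subsequence that realizes $\limsup\Sigma_\eps$, gives $\Phi(r)\ge\Phi(r)+\gamma_0\limsup\Sigma_\eps$. Since $\Phi(r)<\infty$, the theorem follows.
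\end{proof}

\section{Examples}\label{examples}

We first show that one deterioration process can have either exponent, depending on the repair cost. Let $X_t=x-t-\sigma W_t-Y_t-U_t$, where $W$ is a Brownian motion, $\sigma>0$, and $Y$ is a compound Poisson process whose density $f$ is bounded and positive on $(0,1]$. Let $G\equiv1$ and $k<V^0(1)$.

If $H\equiv0$, then $V(0)\ge V^0(1)-k>0$. The loss of a new system is then exactly of order $\eps^{1/3}$, and the asymptotically optimal interval after the reading $x$ is
$$h_\eps(\Lambda(x))=\Big(\frac{9\pi\eps^2}{2\sigma^2V(0)^2f(x)^2}\Big)^{1/3}.$$
The benefit, the repair cost and the discount rate enter this schedule only through the number $V(0)$.

Now let $H(x)=(1-e^{-nx})/\delta$, which is the shape that produces let-it-die states in \cite{Junca}, and extend $H$ by $0$ to negative levels. If $\sigma^2n^2\ge2\delta$, then $\delta H-\cA H\ge\delta H-\sigma^2H''/2\ge1$ on $(0,1]$. Also $H'(1)>0$, and a repair costs more than it increases $H$. It\^o's formula gives $V\le H$, so $V(0)=0$. On the other hand, choose $x>0$ with $V^0(1)-V^0(x)>k$. For large $n$ a single repair from $x$ to $1$ improves on $V^0(x)$, so maintenance is worthwhile. The loss of a new system is then exactly of order $\eps^{1/2}$.

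Our last example concerns the common rule that a system should be inspected more often as it gets worse, which is built into the schedules of \cite{Grall}. Suppose that maintenance is worthwhile, that $f>0$ on $(0,1]$, and that one of the cases (a)--(c) holds. Theorem \ref{necessary} then applies to every compact subset of $(\max I,1]$, where $\Lambda$ is a mixture of translates of $f$. If $f$ is decreasing, as for exponential shocks and for the gamma and inverse Gaussian processes, the rule is confirmed on this interval. If $f$ is strictly increasing on $(0,1]$, as for lognormal shocks with mode above $1$, the rule is reversed and better systems must be inspected more often. The reason is that an inspection is useful after a shock that calls for a repair, but not after a fatal one.

\section{Conclusions and future work}\label{future}

For the four classes considered, the value of permanent monitoring is at most of order $\eps^{1/(1+\beta)}$, and this order is exact under the positivity conditions of Theorem \ref{main}. The index $\beta$ depends only on the roughness of the deterioration and on whether a system at the threshold is worth saving. In cases (a)--(c) the constant and the inspection intervals are obtained from the solution of the monitored problem.

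Several questions remain. When $\beta=1$ outside class (CP), it may happen that every measure attaining $\Phi(r)$ gives positive mass to $I$. This is excluded for generic $G$ by Remark \ref{generic}. In that situation we have proved the order of the loss and the lower bound, but not that the constant equals $\Phi(r)$. We also give no rate for the remainders, so we do not know how small $\eps$ must be for the formulas to be accurate. In particular, it would be useful to describe the passage from \eqref{intro1} to \eqref{intro2} when $\sigma$ or $V(0)$ tends to zero together with $\eps$. Finally, shock laws with atoms and inspections with measurement error are not covered.

\appendix

\section{Proof of Lemma \ref{dp}}\label{app}

\begin{proof}
For $\psi\in C[0,1]$ define
$$\cS\psi(x)=\sup_\tau\E_x\Big[\int_0^{\tau\wedge\tau^0}e^{-\delta t}g(X_t)dt+e^{-\delta\tau}\psi(X_\tau)1_{A_\tau}\Big].$$
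Failure from the level $0$ is immediate. So this is the stopping problem for the process $X_{t\wedge\tau^0}$ with terminal reward $\psi$ on $(0,1]$, $\psi(0)^+$ at $0$, and $0$ below. Its reward process is bounded and right-continuous. It is upper semi-continuous from the left along stopping times, because $X$ is quasi-left-continuous. For such a reward the Snell envelope is given by the value function evaluated along the process, is a supermartingale, and is a martingale until it first meets the reward \cite{ElKaroui,PS}.

We show that $\cS\psi$ is continuous. Two paths driven by the same $Z$ from $x<x'$ remain ordered, and their distance is at most $e^{\|c'\|t}(x'-x)$ by Gronwall's inequality. In particular $\tau^0\to0$ a.s. as $x\downarrow0$, so $\cS\psi(x)\to\psi(0)^+=\cS\psi(0)$.

For general $x<x'$, fix $\rho$ and $t_0$, and suppose that $\zeta=e^{\|c'\|t_0}(x'-x)<\rho$. Let $T$ be the minimum of $t_0$ and the first time at which the lower path is at most $\rho$. Before $T$ both systems work and their levels differ by at most $\zeta$. If $T<t_0$, then at time $T$ both have failed, or both lie in $[0,2\rho]$, or a shock larger than $\rho$ has taken the lower path into $[-\zeta,0)$. The last event has probability at most $t_0\zeta\sup_{y\ge\rho}f(y)$. By dynamic programming at $T$,
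$$\limsup_{x'-x\to0}|\cS\psi(x')-\cS\psi(x)|\le\sup_{z,z'\in[0,2\rho]}|\cS\psi(z')-\cS\psi(z)|+2\|\cS\psi\|e^{-\delta t_0}.$$
Letting $\rho\to0$ and $t_0\to\infty$ gives the continuity.

Let $v_0$ be the value of never repairing. It equals $\cS\psi$ for a very negative constant $\psi$, so it is continuous. By induction, $v_{n+1}=\cS\cM v_n$ is continuous and is the value with at most $n+1$ repairs; this is the usual iterated stopping scheme \cite{OS}. By \eqref{number}, we may restrict ourselves to policies with $\E\sum_ie^{-\delta\tau_i}\le C$, and for these the expected discount factor of the $n$th repair is at most $C/n$. Dropping all later repairs loses at most $2\|g\|C/(\delta n)$. Hence $v_n\to v$ uniformly, $v$ is continuous and $v=\cS\cM v$.

This gives $u\ge0$, $v(0)=(\cM v(0))^+$ and \eqref{dpp}. For the equality in \eqref{dpp}, note that if the process fails through the level $0$ before $\tau_v$, then $0\notin I_v$ and so $v(0)=0$. Iterating the equality along the policy that repairs at each entrance to $I_v$ shows that its discounted number of repairs is finite and that its profit is $v$. Finally, \eqref{number} gives $\|v-V\|\le\|g-G\|/\delta+C|k'-k|$ for $(g,k')$ near $(G,k)$.
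\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} R.~F. Anderson and A.~Friedman. Optimal inspections in a stochastic control problem with costly observations, I and II. \emph{Math. Oper. Res.}, 2:155--190, 1977, and 3:67--81, 1978.
\bibitem{BHP} R.~E. Barlow, L.~C. Hunter and F.~Proschan. Optimum checking procedures. \emph{J. Soc. Indust. Appl. Math.}, 11:1078--1095, 1963.
\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BGK} M.~Broadie, P.~Glasserman and S.~Kou. A continuity correction for discrete barrier options. \emph{Math. Finance}, 7:325--349, 1997.
\bibitem{DW} P.~Dupuis and H.~Wang. On the convergence from discrete to continuous time in an optimal stopping problem. \emph{Ann. Appl. Probab.}, 15:1339--1366, 2005.
\bibitem{ElKaroui} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{Lecture Notes in Mathematics} 876. Springer, 1981.
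\bibitem{FZ} W.~Fauriat and E.~Zio. Optimization of an aperiodic sequential inspection and condition-based maintenance policy driven by value of information. \emph{Reliab. Eng. Syst. Saf.}, 204:107133, 2020.
\bibitem{Grall} A.~Grall, L.~Dieulle, C.~B\'erenguer and M.~Roussignol. Continuous-time predictive-maintenance scheduling for a deteriorating system. \emph{IEEE Trans. Reliab.}, 51:141--150, 2002.
\bibitem{Junca} M.~Junca. An $(\underline s,\overline s,S)$ optimal maintenance policy for systems subject to shocks and progressive deterioration. arXiv:1409.5376, 2014.
\bibitem{Keller} J.~B. Keller. Optimum checking schedules for systems subject to random failure. \emph{Management Sci.}, 21:256--260, 1974.
\bibitem{LR} R.-J. Lange and D.~Ralph. Poisson optimal stopping and its high-intensity limit. arXiv:2612.14872, 2026.
\bibitem{Luss} H.~Luss. Maintenance policies when deterioration can be observed by inspections. \emph{Oper. Res.}, 24:359--366, 1976.
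\bibitem{OKM} M.~Ohnishi, H.~Kawai and H.~Mine. An optimal inspection and replacement policy for a deteriorating system. \emph{J. Appl. Probab.}, 23:973--988, 1986.
\bibitem{OS} B.~{\O}ksendal and A.~Sulem. \emph{Applied Stochastic Control of Jump Diffusions}. Springer, 2005.
\bibitem{PS} G.~Peskir and A.~Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem{Phelps} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Springer, second edition, 1993.
\bibitem{RT} C.~Reisinger and J.~Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908, 2022.
\bibitem{ZO} T.~Zhong and Y.~Ouyang. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.
\end{thebibliography}

\end{document}
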